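# Trading Off Worst and Expected Cost When Searching in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, the expected-cost price of keeping a strategy for binary search in a tree within $\lambda$ tests of the optimal worst case cost $W$. The known trade-off for general decision trees bounds the ratio to the optimal expected cost by about $W/\lambda$. We show that in trees the ratio is $\Theta(W^{1/2^{\lambda}})$ for $\lambda\le\log\log W+1$, so each additional test takes a square root. From there up to $\lambda$ of order $\sqrt W$, the ratio is $1+\Theta(1/(\lambda-\log\log W))$. In this range, $\log\log W+\Theta(1/\epsilon)$ additional tests are therefore necessary and sufficient to come within a factor $1+\epsilon$ of the optimal expected cost. The upper bounds hold in a stronger form: any given strategy can be improved to this expected cost while delaying no object by more than $\lambda$ tests.

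**Keywords** Decision trees · Searching in trees · Bicriteria optimization

## 1 Introduction

We consider the decision tree problem that extends binary search from a path to an arbitrary tree [12]. An instance $I=(T,p)$ consists of a tree $T$, whose vertices are the objects, and a probability distribution $p$ on them. Each vertex $v$ has a test of unit cost. The test either reports that the unknown object is $v$, or names the component of $T-v$ that contains it.

More formally, a *region* is a nonempty set of vertices inducing a connected subgraph. A *decision tree* $D$ for a region $S$ has a root $v\in S$, and the subtrees of the root are decision trees for the components of $S-v$. We regard a vertex as an ancestor and a descendant of itself, and let $\mathrm{cost}(D,s)$ be the number of ancestors of $s$. The worst and the expected testing cost are

$$\mathrm{cost}_W(D)=\max_{s\in S}\mathrm{cost}(D,s),\qquad \mathrm{cost}_E(D)=\sum_{s\in S}p(s)\,\mathrm{cost}(D,s).$$

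Their minima over the decision trees for $T$ are $OPT_W(I)$ and $OPT_E(I)$.

As an example, take a path with $2^W-1$ vertices and put all the probability on an endpoint. The only tree of worst cost $W$ has expected cost $W$. If one more test is allowed, we can test the endpoint first, and the expected cost drops to 1.

For arbitrary tests and costs, Saettler, Laber and Cicalese [13] proved that worst cost $(1+\rho)OPT_W$ is always compatible with expected cost $OPT_E/(1-e^{-\rho})$, and that this is tight. They point out that for prefix codes the conflict between the two measures disappears asymptotically [11].

Searching in trees lies between these settings. It has a strong structure, but it lacks the description by entropy and Kraft's inequality that is available for codes. We ask how many tests beyond $OPT_W$ must be allowed to bring the expected cost close to $OPT_E$, and how much each additional test gains.

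### 1.1 Our Results

Logarithms are in base 2, and all constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. For integers $W\ge2$ and $\lambda\ge0$ define

$$\mathrm{ratio}(W,\lambda)=\sup_{I:\ OPT_W(I)\le W}\ \frac{\min\{\mathrm{cost}_E(D):\mathrm{cost}_W(D)\le OPT_W(I)+\lambda\}}{OPT_E(I)},$$

and let

$$x=\lambda-\log\log W,\qquad f(x)=\begin{cases}2^{2^{-x}}=W^{1/2^\lambda},&x\le1,\\ 1/x,&x>1.\end{cases}$$

We prove that

$$\mathrm{ratio}(W,\lambda)=1+\Theta(f(x))\qquad\text{for } W\ge2^{21},\ \ 0\le\lambda\le\sqrt W/50 .$$

Section 2 proves the upper bound, for all $W$ and $\lambda$. It starts from any tree $R$ of worst cost at most $W$, and increases the cost of no object by more than $\lambda$. Section 3 proves the lower bound. We note three consequences.

- A constant ratio needs $\log\log W-O(1)$ additional tests, and $\lceil\log\log W\rceil$ are enough.
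- For $W^{-1/2}\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is a constant, the number of additional tests needed for ratio $1+\epsilon$ is $\log\log W+\Theta(1/\epsilon)$.
- For fixed $\rho>0$ and large enough $OPT_W$, there is a tree with worst cost at most $(1+\rho)OPT_W$ and expected cost at most $OPT_E+O(1/\rho)$.

The constructions in [1,13] switch once, from a solution that is good in expectation to one that is good in the worst case. Ours leaves and rejoins $R$ many times, and saves the tests it gains for later use. The difficulty is that the objects which lose tests may be precisely those with a long search ahead. We control them with potentials that are concave in the remaining cost.

### 1.2 Related Work

The number $OPT_W$ is the treedepth of $T$ and is computable in linear time [14]. For $OPT_E$ there is an approximation scheme [4], and centroid trees give a 2-approximation [3]. Each of these results concerns a single measure. Simultaneous logarithmic approximations for general tests appear in [7]. Dinitz and Dong [8] protect a tree search against bad predictions by running two strategies in parallel, which can double the cost. To our knowledge, the best previous trade-off for searching in trees is the general one of [13]. It bounds the ratio by $1/(1-e^{-\lambda/W})$, which exceeds $W/\lambda$.

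On a path our problem is that of height-restricted binary search trees [2,10]. Evans and Kirkpatrick [9] and Bose and Douïeb [5] restructure a search tree on $n$ keys to nearly minimum height while lowering each key by $\log\log n+O(1)$ levels. Our double logarithm measures a different quantity, the additional height. It is $O(\log\log\log n)$ in terms of the number of objects.

From [3] we take projections and the argument for Fact 1(c) below. Proposition 3 is a variant, for trees that need not be optimal, of the result of [3] that optimal trees are balanced. Our use of a potential in two variables follows Burkholder's method for martingale inequalities [6].

## 2 Trade-Off: Upper Bound

We assume that all probabilities are positive. The general case follows by a limit, because $T$ has finitely many decision trees.

For a region $S$, let $\Phi(S)$ be the minimum of $\mathrm{cost}_E$ over its decision trees, and let $\varphi(S)=\Phi(S)/p(S)\ge1$. Let $D$ and $R$ be trees for $S$.

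- The *regret* of $D$ is $\mathrm{reg}(D)=\mathrm{cost}_E(D)-\Phi(S)$.
- $D$ has *delay* at most $\lambda$ with respect to $R$ if $\mathrm{cost}(D,s)\le\mathrm{cost}(R,s)+\lambda$ for all $s\in S$.
- The set $D(v)$ of descendants of $v$ is a *region of $D$*. Its *level* is the number of proper ancestors of $v$.

During a search, the *current region* is the set of objects consistent with the answers so far.

**Fact 1** *Let $D$ be a decision tree for $S$.*

*(a) Each region $N\subseteq S$ contains a vertex that is an ancestor of all of $N$, called its top. There is a decision tree $D|N$ for $N$ in which the ancestors of $s$ are its ancestors in $D$ that lie in $N$. Hence, if $t(N)$ is the number of proper ancestors of the top, then $\mathrm{cost}(D,s)\ge t(N)+\mathrm{cost}(D|N,s)$ for $s\in N$.*

*(b) For any nonnegative weights, $S$ has a centroid: a vertex whose removal leaves components of at most half the total weight.*

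*(c) If $N_i\subseteq S$ are disjoint regions, each of probability at most $\pi\le p(S)$, then $\sum_i\Phi(N_i)\le\Phi(S)-(p(S)-\pi)$. In particular $\sum_i\Phi(N_i)\le\Phi(S)$.*

Part (a) is Lemma 2.1 and Theorem 2.1 of [3], and (b) is classical. For (c), project an optimal tree onto each $N_i$. Every object pays for the root in addition to its projected cost, unless it lies in an $N_i$ that contains the root.

### 2.1 Taking Shortcuts

To *clear* up to three vertices, give weight 1 to those in the current region and test a centroid. At most one of them remains in the current region, and if so we test it. This takes at most two tests.

Algorithm 1 uses clearing to pass through three levels of $R$ in two tests. Its decisions depend on

$$\Psi(S)=\Phi(S)+\sqrt{p(S)\Phi(S)}\le2\Phi(S).$$

By Fact 1(c) and the Cauchy–Schwarz inequality, both summands are superadditive over disjoint regions contained in $S$.

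> **Algorithm 1** Shortcut$(S,R,\lambda)$, which stops as soon as the object is found
>
> 1. If $\lambda=0$, follow $R$ to the end. Otherwise set $y=W^{1/2^\lambda}$ and $\delta=1/(3y)$.
> 2. If $R$ has a region $N$ at level 6 with $p(N)\ge p(S)/2$ and $\Psi(N)\ge(1-\delta)\Psi(S)$, let $u_1,\dots,u_6$ be the tests leading to it, and do the following.
>    - Clear $u_1,u_2,u_3$.
>    - If the current region lies in $R(u_4)$, clear $u_4,u_5,u_6$.
>    - If it now lies in $N$, test its centroid with respect to $p$.
>    - On the resulting region $U$, call Shortcut$(U,R|U,\lambda+1)$ if $U\subseteq N$, and Shortcut$(U,R|U,\lambda-1)$ otherwise.
> 3. If there is no such $N$, follow $R$ for six tests and call Shortcut$(U,R|U,\lambda)$ on the resulting region $U$.

**Proposition 1** *If $\mathrm{cost}_W(R)\le W$, the tree defined by Shortcut$(S,R,\lambda)$ has delay at most $\lambda$ and expected cost at most $144\,W^{1/2^\lambda}\Psi(S)$.*

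**Proof** We use induction on $|S|$ and normalize $p(S)=1$. The case $\lambda=0$ is clear.

Suppose that step 2 applies. Objects found before the recursive call are delayed by at most 1. At the call, one of the following holds:

- $U\subseteq N$, at level 6, after at most five tests;
- $U$ is disjoint from $N$ and lies in a region of $R$ of level at least 4, after at most four tests;
- $U$ is disjoint from $N$ and lies in a region of $R$ of level at least 1, after at most two tests.

In each case Fact 1(a) and induction give delay at most $\lambda$.

Every such $U$ has probability at most $1/2$, so $\sum_U\Psi(U)\le\Psi(S)-1/2$ by Fact 1(c). The regions disjoint from $N$ contribute at most $\Psi(S)-\Psi(N)\le\delta\Psi(S)$ to this sum. The expected cost is therefore at most

$$5+144\Big(\sqrt y\,\big(\Psi(S)-\tfrac12\big)+(y^2-\sqrt y)\,\delta\,\Psi(S)\Big)\le144\,y\,\Psi(S),$$

because $y^2-\sqrt y=(y-\sqrt y)(y+\sqrt y+1)\le(y-\sqrt y)/\delta$.

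Now suppose that step 3 applies. The bound on the delay is immediate. Since $144y\delta/8=6$, it is enough to show $\sum_U\Psi(U)\le\Psi(S)-\delta/8$.

This follows from Fact 1(c) unless some region $N$ at level 6 has $p(N)=1-\pi$ with $\pi<\delta/4$. In that case write $\Phi(N)=(1-\beta)\Phi(S)$. As step 2 does not apply, $\beta>\delta$. Then

$$\sum_U\sqrt{p(U)\Phi(U)}\le\sqrt{\Phi(S)}\Big(\sqrt{(1-\pi)(1-\beta)}+\sqrt{\pi\beta}\Big)\le\sqrt{\Phi(S)}\Big(1-\tfrac12(\sqrt\beta-\sqrt\pi)^2\Big).$$

Since $\Phi(S)\ge1$, this is at most $\sqrt{\Phi(S)}-\delta/8$. □

### 2.2 Reducing the Regret

Proposition 1 reaches a constant ratio. To go further we replace longer blocks of $R$.

Let $p(S)=1$ and draw $s$ from $p$. Let $N_j(s)$ be the region of $R$ at level $j$ that contains $s$, or $\emptyset$ if $\mathrm{cost}(R,s)\le j$. The *cells of level $j$* are the regions at level $j$ and the singletons $\{s\}$ with $N_j(s)=\emptyset$. They partition $S$. With $\varphi(\emptyset)=0$, put

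$$b_j=\min\{j,\mathrm{cost}(R,s)\},\qquad\varphi_j=\varphi(N_j(s)),\qquad r_j=\mathbb E[b_j+\varphi_j]-\Phi(S).$$

Thus $r_j\ge0$ is the regret caused by the first $j$ levels of $R$.

The next lemma, proved in Section 2.3, converts this regret into saved tests. The functions $\Delta_0$ and $\Delta_1$ are two lower estimates of the number of tests saved.

**Lemma 1** *For every integer $K\ge1$ there are an integer $k\in(K,2K]$, a testing procedure, and functions $a,\Delta_0,\Delta_1$ that are constant on the cells of level $k$, with the following properties. Write $r=r_k$ and $Z=1+r\log^2(2K+2)/K$.*

1. *On object $s$ the procedure makes at most $a(s)\le3k$ tests. It either finds $s$ or ends with its current region inside $N_k(s)$.*
2. $\mathbb E[a+\varphi_k]\le\Phi(S)+O(Z)$.
3. *For $i\in\{0,1\}$ we have $-3k\le\Delta_i\le b_k-a$, and*
$$\mathbb E[\Delta_i]\ge i\,r-O(Z),\qquad\mathbb E[\Delta_i^2]\le2i\,kr+O(KZ).$$

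**Proposition 2** *For every tree $R$ for a region $S$ and every $\sigma_0\ge2$, there is a tree $D$ with delay at most $\sigma_0$ and*

$$\mathrm{reg}(D)=O\Big(p(S)+\frac{\Phi(S)+\mathrm{reg}(R)\log^2\sigma_0}{\sigma_0}\Big).$$

**Proof** Let $B$ be a large constant. Put $\psi(\emptyset)=0$ and, for a region $N$ of $R$,

$$\psi(N)=B\Big(\sigma_0+\frac{\mathrm{cost}_E(R|N)+\mathrm{reg}(R|N)\log^2\sigma_0}{p(N)}\Big).$$

Define the potential

$$H(\psi,\sigma)=\frac\psi{\sigma_0}+\frac\psi\sigma+\sqrt{\psi+\sigma^2}-\sigma .$$

We claim that for every region $N$ of $R$ and every real $\sigma>0$, some tree for $N$ has delay at most $\sigma$ with respect to $R|N$ and regret at most $600\,p(N)H(\psi(N),\sigma)$. This is enough, since $H(\psi,\sigma_0)\le3\psi/\sigma_0$.

We use induction on $|N|$, normalize $p(N)=1$, and write $\psi=\psi(N)$. If $\min\{\sigma,\sigma_0\}<600$, then $R|N$ satisfies the claim.

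Otherwise apply Lemma 1 to $R|N$ with $K=\lfloor\min\{\sigma,\sigma_0\}/600\rfloor$. Then $|\Delta_i|\le3k\le\sigma/100$. For the random variable $\psi'=\psi(N_k(s))$ we have

$$\psi-\mathbb E\psi'=B\big(\sigma_0\Pr[N_k=\emptyset]+\mathbb Eb_k+r\log^2\sigma_0\big)\ge BKZ\ge\frac{BZ}{1200}\min\{\sigma,\sigma_0\}.$$

Lemma 2 in the appendix now provides numbers $\gamma,V\ge0$ such that, with $H_0=H(\psi,\sigma)-BZ/1200-V/2$,

$$\mathbb EH(\psi',\sigma)\le H_0,\tag{1}$$

$$\mathbb EH(\psi',\sigma+\Delta_i)\le H_0-\gamma\,\mathbb E\Delta_i+\max\{1,\gamma\}\Big(\frac V2+\frac{42\,\mathbb E[\Delta_i^2]}\sigma\Big).\tag{2}$$

We have two kinds of move.

- *Stay.* Follow $R$ for $k$ tests, and continue by induction with delay $\sigma$. By (1) the regret is at most $r+600H_0$.
- *Leave with $\Delta_i$.* Run the procedure of Lemma 1. Then take the tree given by induction for $N_k(s)$ and delay $\sigma+\Delta_i$, and project it onto the current region. This is well defined because $\Delta_i$ is constant on $N_k(s)$. The regret is at most $O(Z)+600\,\mathbb EH(\psi',\sigma+\Delta_i)$.

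Both moves have delay at most $\sigma$. For the second, this follows from $\Delta_i\le k-a$, and from $a\le\sigma$ for objects found by the procedure.

If $\gamma\le1$, we leave with $\Delta_0$. The right-hand side of (2) is then at most $H_0+V/2+O(Z)$.

If $\gamma>1$, note that $2k/\sigma\le1/150$. For $i=1$ the right-hand side of (2) is thus at most $H_0-\gamma(r-V-CZ)/2$, for an absolute constant $C$. We leave with $\Delta_1$ if $r\ge V+CZ$, and stay otherwise.

In all three cases the regret is at most $600H(\psi,\sigma)-BZ/2+O(Z)$, where the hidden constant does not depend on $B$. A large enough $B$ completes the induction. □

**Theorem 1** *Let $R$ be a decision tree for an instance $I$ with $\mathrm{cost}_W(R)\le W$, where $W\ge2$. For every integer $\lambda\ge0$ there is a decision tree $D$ such that*

$$\mathrm{cost}(D,s)\le\mathrm{cost}(R,s)+\lambda\ \text{ for all }s,\qquad\mathrm{cost}_E(D)\le\big(1+O(f(x))\big)OPT_E(I).$$

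**Proof** For $x\le10$ use Proposition 1. For $x>10$ set $\sigma_0=\lfloor(x-1)/3\rfloor\ge x/5$, and follow a tree of optimal expected cost for $\sigma_0$ tests. The regions $U$ that remain satisfy

$$\sum_Up(U)\le OPT_E(I)/\sigma_0,\qquad\sum_U\Phi(U)\le OPT_E(I).$$

On each $U$, apply Proposition 1 to $R|U$ with delay $\lceil\log\log W\rceil$. This gives regret $O(\Phi(U))$. Applying Proposition 2 to the result gives regret $O(p(U)+\Phi(U)\log^2\sigma_0/\sigma_0)$. Applying it once more gives regret $O(p(U)+\Phi(U)/\sigma_0)$, because $\log^4\sigma_0=O(\sigma_0)$.

The total regret is $O(OPT_E(I)/x)$, and the total delay is at most $3\sigma_0+\lceil\log\log W\rceil\le\lambda$. □

Taking $R$ of minimum worst cost gives the upper bound on $\mathrm{ratio}(W,\lambda)$.

### 2.3 Proof of Lemma 1

For a region $N$ of a decision tree, with child regions $N'$, let

$$\mathrm{loss}(N)=p(N)+\sum_{N'}\Phi(N')-\Phi(N)\in[0,p(N)].$$

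Then $r_j$ is the total loss of the regions of $R$ at levels smaller than $j$.

**Proposition 3** *Let $M_0\supset\dots\supset M_{12}$ be regions at consecutive levels of a decision tree. If $p(M_{12})>p(M_0)/2$, then $\sum_{i<12}\mathrm{loss}(M_i)\ge p(M_0)$. In particular, along any path of an optimal tree the probability at least halves every 12 levels.*

**Proof** Let $u_i$ be the root of $M_i$, and let $F$ be the sum of $\Phi$ over the components of $M_0-\{u_0,\dots,u_{11}\}$. The losses add up to

$$\sum_{i<12}p(M_i)+F-\Phi(M_0)\ge6p(M_0)+F-\Phi(M_0).$$

We can also search $M_0$ by making two centroid tests, then testing those $u_i$ that are in the current region, and finishing optimally. In the middle stage each $u_i$ is paid for by probability at most $p(M_0)/4$. Hence $\Phi(M_0)\le5p(M_0)+F$, which proves the first claim. The second follows because all losses in an optimal tree are zero. □

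Fix an optimal tree $D$ for $S$ and put $m(v)=p(D(v))$. For a region $N$ of $R$, let $z_N$ be its top in $D$, and let $t(N)$ also refer to $D$. Let $\partial N$ be the set of vertices of $S\setminus N$ adjacent to $N$, and let $w(N)=|\partial N|$. These vertices are proper ancestors of the root of $N$ in $R$, so $w(N)$ is at most the level of $N$.

We measure the mismatch between the two trees at $N$ by

$$\ell(N)=\log\frac{(w(N)+2)\,m(z_N)}{p(N)}\ge1 ,$$

and write $\ell_j=\ell(N_j(s))$, with $\ell(\emptyset)=0$.

**Proposition 4** *For every $k\ge1$ we have $\sum_{j\le k}\mathbb E[\ell_j^2]=O(k+r_k\log^2(k+2))$.*

**Proof** We consider only regions of $R$ at levels at most $k$. Call $N$ *slow* if its level is at least 12 and it has more than half the probability of the region 12 levels above it. Call it *fast* otherwise.

Distinct slow regions at the same level give disjoint paths in Proposition 3. So the slow regions have total probability at most $12r_k$. In a nested chain of fast regions, the probability at least halves every 12 terms.

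We first bound $\sum_Np(N)\log^2(w(N)+2)$. Slow regions contribute $O(r_k\log^2(k+2))$. For fast regions we use $\log^2(w+2)=O(1+w)$.

If $u\in\partial N$, then $N$ lies in a child region $N'$ of $R(u)$. Since $T$ is a tree, $u$ has only one neighbour in $N'$. The fast regions inside $N'$ that are adjacent to $u$ thus form a chain, of total probability at most $24p(N')$. Summing over $N'$ gives $\sum_{N\text{ fast}}p(N)w(N)\le24k$. So fast regions contribute $O(k)$.

It remains to bound $\sum_Np(N)\log^2(m(z_N)/p(N))$. Let $\mathcal Z$ be the set of all the tops $z_N$. The sum $\sum_{z\in\mathcal Z}m(z)$ is the expected number of ancestors of $s$ in $D$ that belong to $\mathcal Z$. The only element of $\mathcal Z$ in $N_k(s)$ is its top. By Fact 1(a), the expected number of ancestors outside $N_k(s)$ is at most $\Phi(S)-\mathbb E\varphi_k\le k$. Therefore

$$\sum_{z\in\mathcal Z}m(z)\le k+1.\tag{3}$$

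The fast regions with a given top $z$ form a chain inside $D(z)$. As $p\log^2(m/p)=O(\sqrt{pm})$ for $p\le m$, they contribute $O(m(z))$. By (3) the total is $O(k)$.

For slow regions we use

$$p\log^2(m/p)\le8p\log^2(k+1)+4m/(k+1)^2 .$$

Each $z$ is the top of at most $k+1$ regions, so by (3) the slow regions contribute $O(r_k\log^2(k+1)+1)$. □

We can now choose $k$. Let $Q_j=1+\frac1K\sum_{i\le j}\mathbb E[\ell_i^2]$. If $\mathbb E\ell_j>Q_j$, then $Q_j-Q_{j-1}>Q_j^2/K$, and so $1/Q_{j-1}-1/Q_j>1/K$. This cannot hold for all $j\in(K,2K]$. Fix $k$ in this range with $\mathbb E\ell_k\le Q_k$. Proposition 4 gives

$$\mathbb E\ell_k=O(Z),\qquad\sum_{j\le k}\mathbb E[\ell_j^2]=O(KZ).\tag{4}$$

Let $t_j=t(N_j(s))$ if $N_j(s)\ne\emptyset$, and $t_j=\mathrm{cost}(D,s)$ otherwise.

**Proposition 5** *We have $\mathbb E[t_k+\varphi_k]\le\Phi(S)$. Moreover $b_k-t_k\ge X+A$, where $X$ and $A$ are constant on the cells of level $k$ and*

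$$\mathbb EX=0,\qquad\mathbb E[X^2]=O(KZ),\qquad0\le A\le k,\qquad\mathbb EA=r.$$

**Proof** Let $\mathbb E_j$ denote expectation conditional on the cell of level $j$, and put

$$e_j=\mathbb E_j[\mathrm{cost}(D,s)]-t_j-\varphi_j .$$

Fact 1(a) gives $e_j\ge0$, which proves the first claim. Also $e_j=0$ when $N_j(s)=\emptyset$.

Let $N$ be a region of $R$ at level $j$, with root $u$. For $s\in N$, run $D$ until $s$ is found or the current region avoids $\partial N\cup\{u\}$. Say this takes $t(N)+\tau$ tests, where $\tau\geq 1$.

At most $w(N)+1$ regions at any one level of $D$ meet $\partial N\cup\{u\}$. By Proposition 3,

$$\Pr[\tau>i\mid s\in N]\le2^{\ell(N)-\lfloor i/12\rfloor},$$

and hence $\mathbb E_j[\tau^2]=O(\ell_j^2)$.

The regions where this run stops are disjoint, each lies inside a child region of $N$, and $D$ is optimal on each of them. Consequently

$$0\le t_{j+1}-t_j\le\tau,\qquad e_j\le\mathbb E_j\tau=O(\ell_j),\tag{5}$$

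where the second bound uses Fact 1(c). Now set

$$Y_j=b_j-t_j-e_j=b_j+\varphi_j-\mathbb E_j[\mathrm{cost}(D,s)].$$

We have $Y_0=0$. If $N_j=\emptyset$, then $Y_{j+1}=Y_j$. Otherwise $\mathbb E_j[Y_{j+1}-Y_j]=\mathrm{loss}(N_j)/p(N_j)\in[0,1]$.

Take the Doob decomposition $A=\sum_{j<k}\mathbb E_j[Y_{j+1}-Y_j]$ and $X=Y_k-A$. By orthogonality of martingale differences, (5) and (4),

$$\mathbb E[X^2]\le\sum_{j<k}\mathbb E[(Y_{j+1}-Y_j)^2]=O\Big(\sum_{j\le k}\mathbb E[\ell_j^2]\Big)=O(KZ).$$

Finally $b_k-t_k=Y_k+e_k\ge X+A$. □

The proof shows that $D$ soon confines a typical object to its cell. We need such a bound for every object.

**Proposition 6** *There is a procedure that either finds $s$ or confines the current region to $N_k(s)$, using at most $t_k+\xi$ tests. Here $\xi\ge0$ is constant on the cells of level $k$, and $\mathbb E\xi=O(\mathbb E\ell_k)$.*

**Proof** In this proof all cells, and all regions $N$ of $R$, are of level $k$. A *port* of $N$ is a vertex of $N$ adjacent to $\partial N$. There are between 1 and $w(N)$ ports. Let $q$ be the distribution that spreads $p(N)$ evenly over the ports of each $N$, and agrees with $p$ on the other cells.

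The procedure keeps the current region $U$ and a pointer $v$ into $D$, with $U\subseteq D(v)$. Initially $v$ is the root. Until the object is found or $U$ lies inside some $N$, it repeats the following.

- If $q(U)>2m(v)$, make an *extra test*, on a centroid of $U$ with respect to $q$.
- Otherwise make a *step of $D$*: test $v$ if $v\in U$, and move the pointer to the child whose region contains the current region.

Let $s\in N$. While the procedure runs, $U$ contains a port of $N$, so $q(U)\ge p(N)/w(N)$. There are at most $t(N)$ steps of $D$ above $z_N$. A step requires $m(v)\ge q(U)/2$, so by Proposition 3 there are $O(\ell(N))$ steps at or below $z_N$.

When the pointer leaves $z_N$ we have $q(U)\le2m(z_N)$. Each extra test at least halves $q(U)$, so only $O(\ell(N))$ extra tests come after that moment.

Let $\nu$ be the expected number of extra tests when the object is drawn from $q$. Equivalently, $\nu$ is the sum of $q(U)$ over all the extra tests of the procedure. At an extra test, the cells contained in $D(v)$ have total $q$-weight at most $m(v)<q(U)/2$. Every other cell that meets $U$ is a region $N$ whose top the pointer has already left. By the preceding paragraph,

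$$\nu\le2\sum_Nq(N)\,O(\ell(N))=O(\mathbb E\ell_k).$$

It remains to bound the extra tests uniformly on each cell. All objects of a cell give the same answers until a vertex of that cell is tested. The number of extra tests up to and including that test, or up to the end if there is none, is thus constant on the cell. Its expectation is at most $\nu$, since $p$ and $q$ give each cell the same weight.

For singleton cells nothing follows that test. For a region $N$, if that test is a step of $D$, then it is the test of $z_N$, and $O(\ell(N))$ extra tests follow. If it is an extra test, made on a region $U_N$, then at most

$$\log\frac{w(N)\,q(U_N)}{p(N)}\le\ell(N)+\frac{q(U_N)}{p(N)}$$

extra tests follow. Distinct regions $N$ correspond to distinct extra tests here, so $\sum_Nq(U_N)\le\nu$. Adding these bounds defines $\xi$. □

**Proof of Lemma 1** Run the procedure of Proposition 6. If it has not ended after $2k$ tests, switch to the projection of $R$, which achieves item 1 within $k$ more tests.

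Let $\mathcal B$ be the event $t_k+\xi>2k$. Put $a=3k$ on $\mathcal B$ and $a=t_k+\xi$ elsewhere. Then $a\le t_k+\xi^*$, where $\xi^*=\xi+k\mathbf 1_{\mathcal B}$.

On $\mathcal B$, Proposition 5 gives $\xi-X>k$. Hence $k\mathbf 1_{\mathcal B}\le2\xi+4X^2/k$, and $\mathbb E\xi^*=O(Z)$ by (4). Together with Proposition 5 this proves item 2.

Define $\Delta_i=\max\{X+iA-\xi^*,\,-3k\}$. The bounds on its range and mean follow from Proposition 5. We also have

$$|\Delta_0|\le|X|+\min\{\xi^*,3k\},\qquad0\le\Delta_1-\Delta_0\le A\le k.$$

Thus $\mathbb E[\Delta_0^2]\le2\mathbb E[X^2]+6k\,\mathbb E\xi^*=O(KZ)$ and $\mathbb E[\Delta_1^2]\le2\mathbb E[\Delta_0^2]+2kr$. □

## 3 Trade-Off: Lower Bound

The matching bound is Theorem 4. It rests on two families of instances, which we describe after deriving it.

**Theorem 2** *Let $\mu\ge-1$ and $L,h\ge1$ be integers, with $h\ge(4L)^{2^\mu}-2L$ if $\mu\ge0$. There is an instance $J(\mu,L,h)$ such that:*

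1. $OPT_W=h$.
2. $OPT_E\le3$.
3. *If $\mathrm{cost}_W(D)\le h+\mu$, then $\mathrm{cost}_E(D)\ge L/2$.*

**Theorem 3** *Let $y_0\ge50$, $\mu\ge-1$ and $W\ge4n$ be integers, where $n=128y_0^2$. Suppose that $\mu=-1$ or $2^{4n2^\mu}\le W/2$. There is an instance such that:*

1. $OPT_W=W$.
2. $OPT_E\le2n$.
3. *If $\mathrm{cost}_W(D)\le W+\mu+y_0$, then $\mathrm{cost}_E(D)\ge OPT_E+4y_0$.*

**Theorem 4** *For $W\ge2^{21}$ and $0\le\lambda\le\sqrt W/50$ we have $\mathrm{ratio}(W,\lambda)\ge1+\Omega(f(x))$.*

**Proof** If $x\le-3$, then $f(x)\ge256$. Take $L=\lfloor f(x)/4\rfloor$, so that $(4L)^{2^\lambda}\le W$. The instance $J(\lambda,L,W)$ gives a ratio of at least $L/6\ge1+f(x)/50$.

If $x>-3$, set

$$y_0=\max\{50,\lceil2x\rceil\},\qquad n=128y_0^2,\qquad\mu=\max\{-1,\lfloor\log\log W-\log(8n)\rfloor\}.$$

Since $y_0\le\max\{50,2\lambda\}$, we have $4n\le W$. If $\mu\ge0$, then $2^{4n2^\mu}\le\sqrt W\le W/2$. Moreover

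$$\lambda-\mu\le x+11+2\log y_0\le y_0 .$$

Theorem 3 gives a ratio of at least $1+1/(64y_0)=1+\Omega(f(x))$. □

### 3.1 Proof of Theorem 2

We use induction on $\mu$. For $\mu=-1$ take a path with $2^h-1$ vertices, with all the probability on one vertex. Item 3 is vacuous.

**The instance** For $\mu\ge0$ take a vertex $z$ of probability $1/2$, with neighbours $u_1,\dots,u_L$ of probability zero. Attach to $u_i$, by one edge each, two copies of $J(\mu-1,4L^2,h-i)$. Scale each copy to total probability $1/(4L)$.

These copies exist. Indeed $h\ge2L$, and for $\mu\ge1$ we have $h-i\ge(16L^2)^{2^{\mu-1}}-8L^2$.

**Proof of 1** Test $u_1,\dots,u_L,z$ in order, and search a copy optimally once it is identified. This gives worst cost $h$. Conversely, the root of any tree misses one of the two copies attached to $u_1$, so its worst cost is at least $h$ by Fact 1(a).

**Proof of 2** Testing $z$ and then the appropriate $u_i$ gives expected cost at most $\frac12+\frac12(2+3)=3$.

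**Proof of 3** Let $j=\mathrm{cost}(D,z)$. If $j>L$ we are done. Otherwise let $B_i$ consist of $u_i$ and its two copies.

Some $B_i$ with $i\le j$ contains none of the $j-1$ proper ancestors of $z$. It stays in the same region as $z$ until $z$ is tested, so $t(B_i)\ge j\ge i$. One of its copies, say $N$, misses the top of $B_i$, and thus $t(N)\ge i+1$.

It follows that $\mathrm{cost}_W(D|N)\le(h-i)+(\mu-1)$. By induction, $N$ contributes at least $2L^2/(4L)=L/2$ to the expected cost. □

### 3.2 Proof of Theorem 3

**The instance** Set $\eta=1/(8y_0)$, so that $n=2/\eta^2$. Let $d=4n^2$ and $L=16^n/4$. We define $G(i,h)$ for $0\le i\le n$ and $W-2(n-i)\le h\le W$.

Let $G(0,h)=J(\mu,L,h)$, which exists because $h\ge W/2$. For $i\ge1$, take adjacent vertices $v,w$ of probability zero, and attach:

- to $v$, $d$ equally likely copies of $G(i-1,h-1)$, of total probability $\frac12-\eta$;
- to $w$, $d$ equally likely copies of $G(i-1,h-2)$, of total probability $\frac12+\eta$.

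The instance is $G(n,W)$. Testing $w$ before $v$ is slightly cheaper on average, but it makes the number of spare tests perform a random walk.

**Proof of 1 and 2** Testing $v$ first, recursively, gives worst cost $h$ on $G(i,h)$. This is optimal, because any root misses some copy attached to $v$. Testing $w$ first, recursively, shows that

$$OPT_E(G(n,W))\le n(\tfrac32-\eta)+3\le2n.\tag{6}$$

**Proof of 3** Let $\alpha=(1-2\eta)/(1+2\eta)$, the usual gambler's ruin ratio. For integers $y\ge0$ put

$$\beta(i,y)=i(\tfrac32-\eta)+2\eta i\,\alpha^y-\alpha^{y/2}/\eta\le2i .$$

We claim that every tree $D$ for $G(i,h)$ satisfies

$$\mathrm{cost}_W(D)\le h+\mu+y\quad\Longrightarrow\quad\mathrm{cost}_E(D)\ge\beta(i,y)-i/n.\tag{7}$$

First let $y=0$. For $i\geq 1$, all but at most one of the copies $N$ attached to $v$ have $t(N)\ge1$. These copies have total probability at least $1/4$, and their projections again satisfy the hypothesis with $y=0$. Iterating and using Theorem 2 gives $\mathrm{cost}_E(D)\ge4^{-i}L/2\ge2n$, which implies (7).

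For $y\ge1$ we use induction on $i$. The case $i=0$ holds because $\beta(0,y)<0$. For $i\ge1$, after discarding at most two copies, one of the following holds:

- (i) $t(N)\ge1$ for the copies at $v$, and $t(N)\ge2$ for those at $w$;
- (ii) $t(N)\ge2$ for the copies at $v$, and $t(N)\ge1$ for those at $w$.

To see this, note that exactly one component left by the root contains $v$ or $w$. Discard the copy containing the root and the copy containing the top of that component, if there are such copies. Then (ii) holds if the root is $w$, and (i) holds otherwise.

Apply Fact 1(a) and induction to the remaining copies. Each discarded copy has probability at most $1/d$, and would have been credited with cost at most $2n$. So discarding loses at most $1/n$.

In case (i) we obtain

$$\mathrm{cost}_E(D)+i/n\ge\tfrac32+\eta+\beta(i-1,y)\ge\beta(i,y).$$

In case (ii) we obtain

$$\begin{aligned}\mathrm{cost}_E(D)+i/n&\ge\tfrac32-\eta+(\tfrac12+\eta)\,\beta(i-1,y+1)+(\tfrac12-\eta)\,\beta(i-1,y-1)\\&=\beta(i,y)-2\eta\alpha^y+\big(1-\sqrt{1-4\eta^2}\big)\alpha^{y/2}/\eta\\&\ge\beta(i,y).\end{aligned}$$

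This proves (7). Finally, $\alpha^{y_0}\ge1-4\eta y_0=\frac12$, so

$$\beta(n,y_0)\ge n(\tfrac32-\eta)+\eta n-1/\eta=n(\tfrac32-\eta)+8y_0 .$$

By (6) and (7), the expected cost exceeds $OPT_E$ by at least $8y_0-4\ge4y_0$. □

## 4 Further Observations and Open Problems

We have charged for the final test when a single candidate remains, as is customary for search trees. The model of [13] omits that test, and the estimate of $\mathrm{ratio}(W,\lambda)$ is the same under that convention.

To see this, suppose there are at least two objects. Omitting the test lowers every worst cost by exactly 1 and every expected cost by at most 1. This changes only the constants in Theorem 4, and in the upper bound for $x\le10$. For $x>10$, begin the proof of Theorem 1 with a tree that is optimal under the new convention. The two optima on a remaining region $U$ differ by at most $p(U)$, and $\sum_Up(U)\le OPT_E/\sigma_0$.

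Several questions remain open. Our lower bound stops at $\lambda=\sqrt W/50$, and we do not know the rate of decay far beyond this point. Its instances have large degrees, so the trade-off for trees of bounded degree may be better. Theorem 1 is an existence result that uses optimal trees for many regions, and we have not given a polynomial-time version. Finally, it would be interesting to find the corresponding trade-off for tests of unequal costs.

## Appendix: The Potential $H$

**Lemma 2** *Let $\sigma,\sigma_0>0$, and let $\psi'\ge0$ be a random variable on a finite space with $\mathbb E\psi'\le\psi$. There are numbers $\gamma,V\ge0$ such that*

$$\mathbb EH(\psi',\sigma)\le H(\psi,\sigma)-\frac{\psi-\mathbb E\psi'}{\min\{\sigma,\sigma_0\}}-\frac V2,$$

*and, for every random variable $\Delta$ with $|\Delta|\le\sigma/100$,*

$$\mathbb EH(\psi',\sigma+\Delta)\le\mathbb EH(\psi',\sigma)-\gamma\,\mathbb E\Delta+\max\{1,\gamma\}\Big(\frac V2+\frac{42\,\mathbb E[\Delta^2]}\sigma\Big).$$

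**Proof** Put

$$\theta=\frac{\psi}{\sigma^2},\qquad\theta'=\frac{\psi'}{\sigma^2},\qquad\zeta=\sqrt{\frac{1+\theta'}{1+\theta}}-1,\qquad V=\sigma\,\mathbb E[\zeta^2].$$

Since $2\zeta+\zeta^2=(\theta'-\theta)/(1+\theta)$, we have $\mathbb E\zeta\le-\mathbb E[\zeta^2]/2$. Thus

$$\mathbb E\sqrt{\psi'+\sigma^2}=\sqrt{\psi+\sigma^2}\,(1+\mathbb E\zeta)\le\sqrt{\psi+\sigma^2}-V/2,$$

which gives the first inequality.

For the second, let

$$\gamma=-\partial_\sigma H(\psi,\sigma)=\theta+1-(1+\theta)^{-1/2},$$

and define $\gamma'$ in the same way from $\psi'$. Then $\gamma\ge\theta$, $\gamma'\ge\theta'$ and $|\gamma'-\gamma|\le\frac32|\theta'-\theta|$.

For $\tilde\sigma\ge0.99\sigma$ we have $\partial_\sigma^2H(\psi',\tilde\sigma)\le3\psi'/\tilde\sigma^3\le4\gamma'/\sigma$. By Taylor's formula,

$$H(\psi',\sigma+\Delta)\le H(\psi',\sigma)-\gamma'\tilde\Delta,\qquad\text{where }\tilde\Delta=\Delta-2\Delta^2/\sigma .$$

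Write $g=\max\{1,\gamma\}$. Using $1+\theta\le2g$ and $|\tilde\Delta|\le1.02|\Delta|$, we get

$$|\gamma'-\gamma|\,|\tilde\Delta|\le4g\big(2|\zeta||\Delta|+\zeta^2|\Delta|\big)\le4g\Big(\frac{\sigma\zeta^2}{10}+\frac{10\Delta^2}\sigma+\frac{\sigma\zeta^2}{100}\Big).$$

Taking expectations gives $\mathbb E[\gamma'\tilde\Delta]\ge\gamma\,\mathbb E\Delta-g\,(V/2+42\,\mathbb E[\Delta^2]/\sigma)$, as required. □
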